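\documentclass[12pt]{amsart}

\usepackage{amsthm,amssymb,mathtools}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=3.5cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ql}[2]{\left\langle\overrightarrow{#1},\overrightarrow{#2}\right\rangle}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[On the distance to the strongly quasiconvex functions]{On the distance from quasiconvex to strongly quasiconvex functions in Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well quasiconvex functions can be approximated by strongly quasiconvex ones. On a Hadamard space of radius $r$ and curvature at most $-\kappa^2$, every $1$-Lipschitz quasiconvex function is within uniform distance $\big(\frac{r\tanh(\kappa r)}{4\kappa}+o(1)\big)\gamma\log(1/\gamma)$ of a function that is strongly quasiconvex with value $\gamma$, as $\gamma\to0$. The logarithm, which is absent for convex functions and on trees, is necessary, and the constant is exact for balls in Hilbert spaces and in real hyperbolic spaces. We also find the exact constant for every convex body in $\R^n$. The approximation comes from a substitute for Tikhonov regularization. It yields a proximal point algorithm that converges strongly, with constant proximal parameters, for every lower semicontinuous quasiconvex function that has a minimizer.
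\end{abstract}

\maketitle

\section{Introduction}

A basic device of convex optimization is to replace an objective $f:X\to\R$ by its Tikhonov regularization
\[
f+\frac{\gamma}{2}d^2(o,\cdot),
\]
where $o\in X$ and $\gamma>0$ is small. If $X$ is a Hilbert space, or more generally a Hadamard space, and $f$ is convex, then this function is strongly convex with value $\gamma$ and differs from $f$ by $O(\gamma)$ on bounded sets. Results on strongly convex functions thereby have consequences for all convex functions. For example, the proximal point algorithm in general converges only weakly \cite{Bac2013,Gue1991}, but it converges strongly when combined with a vanishing regularization (see \cite{LM1996,Xu2006}, and \cite{Sip2021} for related methods in Hadamard spaces).\\

For quasiconvex functions, the role of strong convexity is played by Polyak's strong quasiconvexity \cite{Pol1966}, surveyed in \cite{GLM2024}. Lara \cite{Lar2022} proved that the proximal point algorithm finds the minimizer of a strongly quasiconvex function on a Euclidean space, and Pischke \cite{Pis2024} obtained strong convergence, with explicit rates, in all Hadamard spaces (see also \cite{KM2016} for earlier and \cite{DP2026} for subsequent work). For merely quasiconvex functions the algorithm has also been studied at length (see e.g.\ \cite{QO2012}), but with bounded parameters it can stall at a point that is not a minimizer. As both \cite{Lar2022} and \cite{Pis2024} stress, adding a squared distance does not lead from the larger class to the smaller one. The sum need not even be quasiconvex.\\

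This raises the question of how far apart the two classes are. For a function $f$ on a bounded Hadamard space $X$, we set
\[
\Delta_\gamma(f):=\inf\Big\{\sup_X|f-F|\ \Big|\ F:X\to\R\text{ is strongly quasiconvex with value }\gamma\Big\},
\]
and we write $E_X(\gamma)$ for the supremum of $\Delta_\gamma(f)$ over all $1$-Lipschitz quasiconvex $f$. The closest earlier results that we know of are qualitative and finite dimensional. Kannai \cite{Kan1974} and Mas-Colell \cite{MC1974} approximate convex preferences by more regular ones, in particular by preferences with concave utility functions. Barron, Goebel and Jensen \cite{BGJ2013} and Abbasi and Oberman \cite{AO2016} recover the quasiconvex envelope as a limit of robustly or strictly quasiconvex envelopes, which are described by local differential inequalities. We are not aware of any previous estimate of $E_X(\gamma)$, even for a Euclidean disc.\\

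In this paper, we show that
\[
E_X(\gamma)\leq\left(\frac{r\tanh(\kappa r)}{4\kappa}+o(1)\right)\gamma\log\frac1\gamma\qquad(\gamma\to0)
\]
whenever $X$ has radius at most $r$ and curvature at most $-\kappa^2$. For $\kappa=0$, that is for an arbitrary Hadamard space, the constant is read as $r^2/4$. Equality holds for balls in Hilbert spaces and real hyperbolic spaces of dimension at least two. The logarithm is present on every ball of every Hadamard manifold of dimension at least two, whereas $E_X(\gamma)=O(\gamma)$ on trees. For a convex body in $\R^n$, we prove that the exact constant is $\varrho^2/4$, where $\varrho$ is the largest circumradius of a hyperplane section of the body.\\

The upper bound comes from an explicit regularization. We first replace $e^{f/\eta}$, with $\eta$ proportional to $\gamma$, by a convex function built from the distances to the sublevel sets of $f$. We then divide by a radial weight and take the logarithm. Functions with a convex exponential go back at least to Avriel \cite{Avr1972}, and quotients of convex by concave functions are a standard source of (strongly) quasiconvex functions (see \cite[Section 3.1]{GLM2024}). The main work lies in finding a weight that loses nothing in negative curvature, and in showing that no other construction does better.\\

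The regularization is also defined for discontinuous functions. Combined with the properties of the proximal map established in \cite{Pis2024}, it gives a proximal point algorithm that works for every lower semicontinuous quasiconvex function with a minimizer, on any Hadamard space, bounded or not. The iterates converge strongly to the minimizer nearest to the starting point, and the proximal parameters may be constant. For Lipschitz functions we obtain the rate $O(\log^2N/N)$ for the function values, to be compared with $O(1/N)$ in the convex case \cite{Gue1991}.\\

Section \ref{sec:prelim} collects the geometric background and Section \ref{sec:reg} constructs the regularization. The lower bounds and the exact asymptotics are proved in Section \ref{sec:dist}, and Section \ref{sec:ppa} treats the algorithm.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(X,d)$ is a Hadamard space, i.e.\ a complete $\CAT(0)$ space (see \cite{Bac2014,BH1999}). Geodesics have unit speed, and $(1-\lambda)x\oplus\lambda y$ is the point of the geodesic $[x,y]$ at distance $\lambda d(x,y)$ from $x$. This point is a nonexpansive function of $x$. If $C\subseteq X$ is nonempty, closed and convex, then $\dist(\cdot,C)$ is convex, and each $x\in X$ has a unique nearest point $p\in C$, which satisfies
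\[
d^2(y,p)\leq d^2(x,y)-d^2(x,p)\quad\text{for all }y\in C.\tag{P}\label{P}
\]
A function $f$ is \emph{strongly quasiconvex with value} $\gamma>0$ if
\[
f((1-\lambda)x\oplus\lambda y)\leq\max\{f(x),f(y)\}-\lambda(1-\lambda)\frac\gamma2d^2(x,y)
\]
for all $x,y\in X$ and $\lambda\in[0,1]$, and \emph{quasiconvex} if this holds with $\gamma=0$. The inequality also makes sense if $f$ takes the value $-\infty$, and it is preserved by pointwise suprema. We abbreviate lower semicontinuous by lsc.\\

For $\kappa\geq0$, the space $X$ is $\CAT(-\kappa^2)$ if its triangles are at least as thin as their comparison triangles in the model plane $M_\kappa$ of constant curvature $-\kappa^2$. We put
\[
\sn t:=\frac{\sinh(\kappa t)}{\kappa},\qquad\cs t:=\cosh(\kappa t),\qquad\ct t:=\frac{\cs t}{\sn t},\qquad\Lambda_\kappa(t):=\frac{t}{\ct t}=\frac{t\tanh(\kappa t)}{\kappa},
\]
where $\sn t=t$ and $\Lambda_0(t)=t^2$ for $\kappa=0$. On $(0,\infty)$, the function $\ct$ is decreasing, $t\ct t$ and $(\sn t)/t$ are nondecreasing, and $\ct^2t=\kappa^2+1/\sn^2t$.

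We call $u:X\to[0,\infty)$ \emph{$\kappa$-convex} if
\begin{equation}\label{eq:kconv}
u(\sigma(t))\leq\frac{\sn(D-t)\,u(\sigma(0))+\sn(t)\,u(\sigma(D))}{\sn D}
\end{equation}
for every geodesic $\sigma:[0,D]\to X$ with $D>0$ and every $t\in[0,D]$. Such functions are convex, and the class is closed under positive multiples and finite-valued suprema. It was studied by Alexander and Bishop \cite{AB2003}, and we need two standard examples.

\begin{lemma}[cf.\ \cite{AB2003}]\label{lem:kconv}
Let $X$ be $\CAT(-\kappa^2)$, let $o\in X$ and let $C\subseteq X$ be nonempty, closed and convex. Then $\cs d(o,\cdot)$ and $\sn\dist(\cdot,C)$ are $\kappa$-convex.
\end{lemma}
\begin{proof}
For $\kappa=0$ there is nothing new, so let $\kappa>0$. In $M_\kappa$, both $\cs$ of the distance to a point and $\sn$ of the signed distance to a line are linear functions in the hyperboloid model, so they satisfy \eqref{eq:kconv} with equality. The first claim thus follows by triangle comparison.

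For the second, let $p,q\in C$ be nearest to $x=\sigma(0)$ and $y=\sigma(D)$. By Reshetnyak's majorization theorem \cite{Res1968}, there is a nonexpansive map from a convex, possibly degenerate, quadrilateral $\bar x\bar y\bar q\bar p$ in $M_\kappa$ to $X$ which sends its sides isometrically onto those of $xyqp$. Let $\bar z\in[\bar x,\bar y]$ correspond to $\sigma(t)$. Then $\dist(\sigma(t),C)\leq\dist(\bar z,[\bar p,\bar q])$, and we may assume that the latter distance is positive. Take the half-plane which contains $[\bar p,\bar q]$ and has this same distance from $\bar z$. The signed distance to its boundary is at most $d(x,p)$ at $\bar x$ and at most $d(y,q)$ at $\bar y$, which gives \eqref{eq:kconv}.
\end{proof}

We will verify strong quasiconvexity by a first-order criterion. That such criteria preserve the exact value of $\gamma$ was shown by Bao and Nam \cite{BN2025} for differentiable functions and by Matos Ascona et al.\ \cite{MHSL2026} for continuous ones. We include a short proof of the variant that we use.

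\begin{lemma}[cf.\ \cite{BN2025,MHSL2026}]\label{lem:dini}
Let $\nu>0$ and let $G:X\to[-\infty,\infty)$ be continuous along geodesics, with $\{G=-\infty\}$ convex. Suppose that
\[
\limsup_{t\downarrow0}\frac{G(\sigma(t))-G(x)}{t}\leq-\nu d(x,y)
\]
whenever $\sigma$ is the geodesic from $x$ to $y\neq x$, where $G(y)\leq G(x)$ and $G(x)>-\infty$. Then $G$ is strongly quasiconvex with value $2\nu$.
\end{lemma}
\begin{proof}
Let $\varphi:=G\circ\sigma$ for a geodesic $\sigma:[0,D]\to X$. Fix $s\in(0,D)$ with $\varphi(s)>-\infty$, and fix $\nu'<\nu$. The function
\[
\Psi(a,b):=\max\{\varphi(a),\varphi(b)\}-\nu'(s-a)(b-s)
\]
is finite and continuous on $[0,s]\times[s,D]$, so it has a minimizer $(a,b)$. If $a<s<b$, we apply the hypothesis at each of the points $a,b$ where the maximum is attained, and continuity at the other one. This gives
\[
\Psi(a+t,b-t)\leq\Psi(a,b)-(\nu-\nu')(b-a)t+o(t),
\]
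a contradiction. Hence $a=s$ or $b=s$, so that $\varphi(s)\leq\Psi(a,b)\leq\Psi(0,D)$. Now let $\nu'\uparrow\nu$.
\end{proof}

\section{A strongly quasiconvex regularization on Hadamard spaces}\label{sec:reg}

In this section, $X$ is $\CAT(-\kappa^2)$, and $o\in X$ and $0<r<R$ are such that $d(o,x)\leq r$ for all $x\in X$.

The idea is easiest to see for $\kappa=0$. Let $u>0$ be convex and $W:=R^2-d^2(o,\cdot)$. If $u\leq MW$ at $x$ and $y$, then the strong convexity of $d^2(o,\cdot)$ gives $u\leq M(W-\lambda(1-\lambda)d^2(x,y))$ at $(1-\lambda)x\oplus\lambda y$. As $W\leq R^2$, it follows that $\log u-\log W$ is strongly quasiconvex with value $2/R^2$.

To obtain the best value for every $\kappa$, we need a different weight. Set
\[
\nu:=\frac{1}{\Lambda_\kappa(R)}=\frac{\ct R}{R},\qquad v(\rho):=\log\frac{\sn R}{\sn(R-\rho)}-\frac\nu2\left(R^2-(R-\rho)^2\right)\quad(0\leq\rho<R).
\]
Then $v'(\rho)=\ct(R-\rho)-\nu(R-\rho)$, so $v(0)=v'(0)=0$ and $v$ is strictly increasing. We extend $v$ to an even $C^1$ function on $(-R,R)$. Its key property is the following.

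\begin{lemma}\label{lem:weight}
If $-R<p<q<R$ and $D:=q-p$, then
\begin{equation}\label{eq:weight}
e^{v(p)-v(q)}\leq\cs D-(v'(p)+\nu D)\sn D.
\end{equation}
\end{lemma}
\begin{proof}
We will use that $\nu\leq(\ct t)/t$ for $0<t\leq R$.

\emph{Case 1: $0\leq p<q$.} Put $a:=R-p$ and $b:=R-q$, so that $D=a-b$. By the addition formula for $\sn$, the right-hand side of \eqref{eq:weight} is $\sn b/\sn a+\nu b\sn D$. So we have to show that
\[
\frac{e^{\nu(a^2-b^2)/2}-1}{\nu}\leq\frac{b\sn a\sn D}{\sn b}.
\]
The left-hand side increases with $\nu$, so we may replace $\nu$ by $(\ct a)/a$. With
\[
m:=\frac{a^2-b^2}{2a}=D-\frac{D^2}{2a},\qquad M:=\frac{b\sn a}{a\sn b},
\]
the claim becomes $e^{m\ct a}-1\leq M\ct a\sn D$. Let $g(t):=\ct t-1/t$. The partial fraction expansion of $\coth$ gives $g(t)/t=\sum_{n\geq1}2\kappa^2/(\kappa^2t^2+\pi^2n^2)$, which is nonnegative and nonincreasing. Hence
\[
\log M=\int_b^ag(t)\,dt\geq mg(a).
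\]
Also $e^{m/a}\leq1+D/a$, since $z-z^2/2\leq\log(1+z)$ for $z\geq0$. Using $m\leq D\leq\sn D$, we get
\[
e^{m\ct a}-1\leq e^{mg(a)}\left(1+\frac Da-e^{-mg(a)}\right)\leq M\left(\frac Da+mg(a)\right)\leq MD\ct a\leq M\ct a\sn D.
\]

\emph{Case 2: $p<q\leq0$.} Put $a:=R+p$ and $b:=R+q$, so that $D=b-a$. The right-hand side of \eqref{eq:weight} is now $\sn b/\sn a-\nu b\sn D$, and we have to show that
\[
\frac{b\sn a\sn D}{\sn b}\leq\frac{1-e^{-\nu(b^2-a^2)/2}}{\nu},
\]
that is,
\[
\int_0^D\frac{b\sn(b-2t)}{\sn b}\,dt\leq\int_0^D(b-t)e^{-\nu(bt-t^2/2)}\,dt.
\]
We compare the integrands. For $t\geq b/2$ the left one is nonpositive. For $t<b/2$, we use that $(\log\sn)'=\ct\geq\nu b$ on $(0,b]$ to obtain
\[
\sn(b-2t)\leq e^{-\nu bt}\sn(b-t)\leq e^{-\nu bt}\,\frac{b-t}{b}\sn b,
\]
which suffices.

\emph{Case 3: $p<0<q$.} Put $P:=-p$, $\alpha:=\nu q$ and
\[
\beta:=-v'(p)-\nu P=\ct(R-P)-\ct R=\frac{\sn P}{\sn R\sn(R-P)}.
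\]
The previous cases, applied to $(p,0)$ and $(0,q)$, give
\[
e^{v(p)-v(q)}\leq(\cs P+\beta\sn P)(\cs q-\alpha\sn q).
\]
The right-hand side of \eqref{eq:weight} is $\cs(P+q)+(\beta-\alpha)\sn(P+q)$. By the addition formulas, it exceeds this product by
\[
\sn P\sn q\left(\kappa^2+\beta\ct P-\alpha\ct q+\alpha\beta\right).
\]
This is nonnegative, because $\beta\ct P\geq1/\sn^2R$ and $\alpha\ct q\leq\nu R\ct R=\kappa^2+1/\sn^2R$.
\end{proof}

A concavity argument now takes us from the line to the whole space.

\begin{lemma}\label{lem:log}
If $u:X\to(0,\infty)$ is lsc and $\kappa$-convex, then $G:=\log u+v(d(o,\cdot))$ is strongly quasiconvex with value $2/\Lambda_\kappa(R)$.
\end{lemma}
\begin{proof}
A finite convex lsc function on a compact interval is continuous, so $G$ is continuous along geodesics. We check the condition of Lemma \ref{lem:dini}. Let $\sigma:[0,D]\to X$ join $x$ to $y\neq x$, where $G(y)\leq G(x)$, and put $p:=d(o,x)$ and $q:=d(o,y)$. By \eqref{eq:kconv}, the upper right derivative of $\log u(\sigma(t))$ at $0$ is at most
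\[
\frac{u(y)/u(x)-\cs D}{\sn D}\leq\frac{e^{v(p)-v(q)}-\cs D}{\sn D}.
\]
By triangle comparison, that of $v(d(o,\sigma(t)))$ is at most $-v'(p)\cos\theta$, where $\theta$ is the angle at $\bar x$ of a comparison triangle $\bar o\bar x\bar y$ in $M_\kappa$ (for $p=0$ the bound is $0$). It therefore suffices to prove
\begin{equation}\label{eq:triangle}
e^{v(p)-v(q)}\leq\cs D+v'(p)\cos\theta\sn D-\nu D\sn D.
\end{equation}
For $p=0$, this is \eqref{eq:weight}. For $p>0$, we fix $p$ and $q$, let $D$ vary over $[|p-q|,p+q]$, and use $z:=\int_0^D\sn t\,dt$ as the variable. We have $\cs D=1+\kappa^2z$. By the law of cosines,
\[
\cos\theta\sn D=\frac{\cs p\cs D-\cs q}{\kappa^2\sn p}\quad(\kappa>0),\qquad\cos\theta\sn D=\frac{p^2+D^2-q^2}{2p}\quad(\kappa=0),
\]
and this is also affine in $z$. The derivative of $D\sn D$ with respect to $z$ is $1+D\ct D$, which is nondecreasing. So the right-hand side of \eqref{eq:triangle} is concave in $z$, and only the two endpoints have to be checked.

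If $D=0$ at an endpoint, both sides equal $1$. Otherwise $\bar o,\bar x,\bar y$ lie on a line, which we identify with $\R$ so that $\bar o=0$ and $\bar x<\bar y$. Then $v'(p)\cos\theta=-v'(\bar x)$, and \eqref{eq:triangle} is \eqref{eq:weight} for the pair $(\bar x,\bar y)$.
\end{proof}

Now let $f:X\to\R$ be quasiconvex, lsc and bounded below. For $t>\inf f$, the sublevel set $S_t:=\{f\leq t\}$ is nonempty, closed and convex. Given $\gamma>0$, we put $\eta:=\gamma\Lambda_\kappa(R)/2$ and
\[
U(x):=\max\left\{e^{(\inf f)/\eta}\cs d(o,x),\ \sup_{t>\inf f}e^{t/\eta}\,\frac{\sn\dist(x,S_t)}{\sn(2r)}\right\}.
\]
The \emph{regularization} of $f$ is
\[
f_\gamma(x):=\eta\log U(x)+\eta\,v(d(o,x)).\tag{R}\label{R}
\]

\begin{proposition}\label{pro:reg}
The function $f_\gamma$ is lsc and strongly quasiconvex with value $\gamma$, and
\[
\inf f\leq f_\gamma\leq f+\eta\,(\log\cs r+v(r)).
\]
If $f$ is $L$-Lipschitz, then $f_\gamma$ is Lipschitz with constant $\max\{L,\eta\kappa\}+\eta v'(r)$, and
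\[
f_\gamma\geq f-Ls-\eta\log\frac{\sn(2r)}{s}\qquad\text{for all }s\in(0,2r].
\]
\end{proposition}
\begin{proof}
The term of $U(x)$ indexed by $t$ is at most $e^{t/\eta}$ and vanishes for $t\geq f(x)$. Hence $e^{(\inf f)/\eta}\leq U\leq e^{f/\eta}\cs r$, which gives the first two bounds. By Lemma \ref{lem:kconv}, $U$ is a supremum of continuous $\kappa$-convex functions. So it is lsc and $\kappa$-convex, and Lemma \ref{lem:log} applies.

Let $f$ be $L$-Lipschitz. If $f(x)-Ls\leq\inf f$, the lower bound at $x$ follows from $f_\gamma\geq\inf f$. Otherwise, $\dist(x,S_t)\geq s$ for $\inf f<t<f(x)-Ls$, and we let $t\uparrow f(x)-Ls$.

For the Lipschitz constant, let $x,x'\in X$ and $D:=d(x,x')$. As $\log\cs$ is $\kappa$-Lipschitz and $v'$ is increasing, it suffices to bound the term of $U(x)$ indexed by $t$ by $e^{LD/\eta}U(x')$. This is clear if $t-LD\leq\inf f$. Otherwise, move any $y'\in S_{t-LD}$ towards $x$ by $\min\{D,d(x,y')\}$. This gives a point $y\in S_t$ with $d(x,y)\leq d(x',y')$. Thus $\dist(x,S_t)\leq\dist(x',S_{t-LD})$, and the bound follows again.
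\end{proof}

\section{The distance to the strongly quasiconvex functions}\label{sec:dist}

We now show that the logarithmic loss in Proposition \ref{pro:reg} cannot be avoided. A strongly quasiconvex function has to decrease at a definite rate whenever one moves towards a distant point with a smaller value. By moving alternately towards the two ends of a segment, one can keep doing so for a time of order $\log(1/\varepsilon)$ before coming $\varepsilon$-close to the segment. The next lemma records the consequence.

\begin{lemma}\label{lem:zigzag}
Let $X$ be bounded and let $h:X\to[0,\infty)$ be convex and $1$-Lipschitz. Let $z_0\in X$ and $z_{j+1}=(1-\tau_j)z_j\oplus\tau_jy_j$, where $\tau_j\in(0,1)$ and $h(y_j)=0$. Suppose that there are $A,B,C>0$ such that
\[
\sum_{j<N}\tau_j(1-\tau_j)d^2(z_j,y_j)\geq AN-C\qquad\text{and}\qquad h(z_N)\geq e^{-BN-C}
\]
for all $N\geq0$. Then
\[
\liminf_{\gamma\to0}\frac{E_X(\gamma)}{\gamma\log(1/\gamma)}\geq\frac{A}{4B}.
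\]
\end{lemma}
\begin{proof}
For small $\gamma$, put $\varepsilon:=\gamma\log^2(1/\gamma)$ and $N:=\lfloor(\log(1/\varepsilon)-C)/B\rfloor$. The function $f:=\min\{h,\varepsilon\}$ is quasiconvex and $1$-Lipschitz, and $f(z_j)=\varepsilon$ for $j\leq N$. Let $F$ be strongly quasiconvex with value $\gamma$ and put $\delta:=\sup|F-f|$. If $\delta<\varepsilon/2$, then $F(y_j)\leq\delta<F(z_j)$ for $j\leq N$, and so
\[
F(z_{j+1})\leq F(z_j)-\frac\gamma2\tau_j(1-\tau_j)d^2(z_j,y_j).
\]
Summing gives $2\delta\geq F(z_0)-F(z_N)\geq\gamma(AN-C)/2$. Hence
\[
\Delta_\gamma(f)\geq\min\left\{\frac\varepsilon2,\frac\gamma4(AN-C)\right\},
\]
and the claim follows since $N\sim\log(1/\gamma)/B$.
\end{proof}

\begin{lemma}\label{lem:manifold}
Let $M$ be a Hadamard manifold of dimension at least two, and consider a closed ball of radius $r$ in $M$ on which the sectional curvature is at least $-\kappa^2$. If $X$ is bounded and contains an isometric copy of this ball, then
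\[
\liminf_{\gamma\to0}\frac{E_X(\gamma)}{\gamma\log(1/\gamma)}\geq\frac{\Lambda_\kappa(r)}{4}.
\]
\end{lemma}
\begin{proof}
We identify the ball with its copy, which is convex in $X$. Let $\sigma:\R\to M$ be a geodesic with $\sigma(0)$ at the center, and let $h$ be the distance in $X$ to $\sigma([-r,r])$. Fix $\tau\in(0,1)$ and put
\[
b:=\frac{\tau r}{2-\tau},\qquad D:=r+b,\qquad y_j:=\sigma((-1)^jr),\qquad a_j:=\sigma((-1)^{j+1}b).
\]
Then $d(a_j,y_j)=D$. The map $T_j(z):=(1-\tau)z\oplus\tau y_j=\exp_{y_j}((1-\tau)\exp_{y_j}^{-1}z)$ is a diffeomorphism of $M$ which preserves $\sigma(\R)$ and sends $a_j$ to $a_{j+1}$.

Consider Jacobi fields $J$ along the geodesic from $y_j$ to $a_j$ with $J(0)=0$. The differential of $T_j^{-1}$ at $a_{j+1}$ sends $J((1-\tau)D)$ to $J(D)$. For normal $J$, the Hessian comparison theorem (see \cite{Pet2016}) gives $(\log|J|)'(t)\leq\ct t$, and for tangential $J$ this derivative is $1/t\leq\ct t$. The differential preserves this orthogonal splitting, so its norm is at most $e^{B_0}$, where
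\[
B_0:=\log\frac{\sn D}{\sn((1-\tau)D)}.
\]
Fix $B>B_0$. There are only two maps $T_j$, so for all sufficiently small $\delta\in(0,(r-b)/2)$, each $T_j^{-1}$ is $e^B$-Lipschitz on the closed ball of radius $2\delta$ around $a_{j+1}$.

Choose $z_0\in M\setminus\sigma(\R)$ with $d(z_0,a_0)\leq\delta$ and let $z_{j+1}:=T_j(z_j)$. As $T_j$ is nonexpansive, $d(z_j,a_j)\leq\delta$ for all $j$. The point $p_j$ of $\sigma(\R)$ nearest to $z_j$ is thus within $2\delta$ of $a_j$, and $h(z_j)=d(z_j,p_j)$. Therefore
\[
h(z_j)\leq d(z_j,T_j^{-1}p_{j+1})\leq e^Bh(z_{j+1}).
\]
So Lemma \ref{lem:zigzag} applies with this $B$ and $A=\tau(1-\tau)(D-\delta)^2$. Let $\delta\to0$, then $B\to B_0$, and finally $\tau\to0$. Since $B_0\sim\tau r\ct r$, the quotient $A/B$ tends to $r/\ct r=\Lambda_\kappa(r)$.
\end{proof}

Together with Proposition \ref{pro:reg}, this gives our main result.

\begin{theorem}\label{thm:main}
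Let $\kappa\geq0$ and $r>0$, and let $X$ be a complete $\CAT(-\kappa^2)$ space with a point $o$ such that $d(o,x)\leq r$ for all $x\in X$. Then
\[
\limsup_{\gamma\to0}\frac{E_X(\gamma)}{\gamma\log(1/\gamma)}\leq\frac{\Lambda_\kappa(r)}{4}=\begin{cases}\dfrac{r^2}{4}&\text{if }\kappa=0,\\[2ex]\dfrac{r\tanh(\kappa r)}{4\kappa}&\text{if }\kappa>0.\end{cases}
\]
If $X$ contains an isometric copy of a closed disc of radius $r$ in $M_\kappa$, then the limit exists and equality holds.
\end{theorem}
\begin{proof}
Fix $R>r$ and let $f$ be quasiconvex and $1$-Lipschitz. Proposition \ref{pro:reg} with $s=\gamma$ gives
\[
-\frac{\Lambda_\kappa(R)}{2}\gamma\log\frac1\gamma-O(\gamma)\leq f_\gamma-f\leq O(\gamma),
\]
with constants that depend only on $\kappa$, $r$ and $R$. Adding a suitable constant to $f_\gamma$, we get
\[
\Delta_\gamma(f)\leq\frac{\Lambda_\kappa(R)}{4}\gamma\log\frac1\gamma+O(\gamma).
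\]
Now let $\gamma\to0$ and then $R\downarrow r$. The second claim follows from Lemma \ref{lem:manifold}.
\end{proof}

In particular, the limit is $r^2/4$ for a ball of radius $r$ in a Hilbert space of dimension at least two. The same holds in the space of positive definite $n\times n$ matrices with the affine-invariant metric, for $n\geq2$. For a ball in a real hyperbolic space of dimension at least two, the limit is $(r\tanh r)/4$.\\

For sets other than balls, the radius need not be the right quantity. In the Euclidean setting of \cite{Lar2022}, we can find the constant for every convex body.

\begin{theorem}\label{thm:body}
Let $K\subseteq\R^n$ be compact and convex with nonempty interior, and let $\varrho$ be the supremum of the circumradii of $K\cap H$ over all hyperplanes $H$ that meet $K$. Then
\[
\lim_{\gamma\to0}\frac{E_K(\gamma)}{\gamma\log(1/\gamma)}=\frac{\varrho^2}{4}.
\]
\end{theorem}
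\begin{proof}
\emph{Lower bound.} Let $K\cap H$ have circumradius $r>0$ and circumcenter $o$. The circumcenter of a compact set lies in the convex hull of its farthest points. So $o=\sum_{i<m}\alpha_iy_i$ with $\alpha_i>0$, $\sum_i\alpha_i=1$, $y_i\in K\cap H$ and $\norm{y_i-o}=r$. Extend $(y_i)$ and $(\alpha_i)$ periodically. For small $\tau>0$, put $\tau_j:=\tau\alpha_j$, choose $z_0\in K\setminus H$ with $\norm{z_0-o}\leq\tau$, and define $(z_j)$ as in Lemma \ref{lem:zigzag}.

A full cycle of $m$ steps is a map $z\mapsto o+\theta(z-o)+w$, where
\[
\theta=\prod_{i<m}(1-\tau_i)=1-\tau+O(\tau^2),\qquad w=\tau\sum_{i<m}\alpha_i(y_i-o)+O(\tau^2)=O(\tau^2).
\]
Hence $\norm{z_j-o}=O(\tau)$, uniformly in $j$. Each cycle thus adds at least $\tau r^2-O(\tau^2)$ to the sum in Lemma \ref{lem:zigzag}, and it multiplies $h:=\dist(\cdot,H)$ by $\theta$. So the lemma applies with $A=(\tau r^2-O(\tau^2))/m$ and $B=\log(1/\theta)/m$. As $\tau\to0$, we have $A/B\to r^2$.

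\emph{Upper bound.} Fix $R>\varrho$. Let $\mathcal L$ be the compact set of affine functions $\ell$ with $\norm{\nabla\ell}=1$ that vanish somewhere on $K$. There is a $\delta>0$ such that for every $\ell\in\mathcal L$, some $o_\ell\in K$ satisfies
\[
W:=R^2-\norm{\cdot-o_\ell}^2\geq\delta\quad\text{on }K\cap\{|\ell|\leq\delta\}.
\]
Indeed, suppose that this fails for $\delta_i\to0$ and $\ell_i\to\ell$, and let $o$ be the circumcenter of $K\cap\{\ell=0\}$. Then there are $x_i\in K$ with $|\ell_i(x_i)|\leq\delta_i$ and $\norm{x_i-o}^2>R^2-\delta_i$. A cluster point of $(x_i)$ contradicts $R>\varrho$.

Choose $s_0>0$, independently of $\ell$, such that $s_0|W|\leq\delta$ on $K$. By treating $|\ell(y)|\leq\delta$ and $\ell(y)<-\delta$ separately, we see that
\begin{equation}\label{eq:nested}
\ell(y)\leq0\ \Longrightarrow\ \ell(y)\leq sW(y)\qquad(y\in K,\ 0<s\leq s_0).
\end{equation}
Define a continuous function $G_\ell:K\to[-\infty,\infty)$ by
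\[
G_\ell:=\begin{cases}-\infty&\text{if }\ell\leq0,\\R^2\log(\ell/(s_0W))&\text{if }0<\ell\leq s_0W,\\\ell/s_0-W&\text{if }\ell>s_0W.\end{cases}
\]
We claim that $G_\ell$ is strongly quasiconvex with value $2$. Let $G_\ell(y)\leq G_\ell(x)$ with $G_\ell(x)>-\infty$. Put $s:=\ell(x)/W(x)$ if $G_\ell(x)\leq0$ and $s:=s_0$ otherwise, and let $Q:=\ell/s-W$. The definition of $G_\ell$ and \eqref{eq:nested} give $Q(y)\leq Q(x)$. As $Q$ is quadratic with Hessian $2I$, this means that
\[
\langle\nabla Q(x),y-x\rangle\leq-\norm{y-x}^2.
\]
Each formula for $G_\ell$ that applies arbitrarily close to $x$ has gradient $(R^2/W(x))\nabla Q(x)$ or $\nabla Q(x)$ at $x$. In the first case $0<W(x)\leq R^2$. So Lemma \ref{lem:dini} with $\nu=1$ proves the claim. Moreover, there is a constant $C$, independent of $\ell$, such that
\[
R^2\log\ell-C\leq G_\ell\leq C\quad\text{on }K\cap\{\ell>0\}.
\]

Now let $f$ be quasiconvex and $1$-Lipschitz on $K$. Let $F$ be the pointwise supremum of $\min f+\frac\gamma2\norm{\cdot}^2$ and of all functions $t+\frac\gamma2G_\ell$, where $t\geq\min f$, $\ell\in\mathcal L$ and $\ell\leq0$ on $S_t=\{f\leq t\}$. Since $\ell(x)>0$ implies $t<f(x)$, we have $F\leq f+O(\gamma)$. So $F$ is finite and strongly quasiconvex with value $\gamma$.

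Given $x\in K$, put $t:=f(x)-\gamma$. If $t<\min f$, then $F(x)\geq f(x)-\gamma$. Otherwise, the supporting hyperplane of $S_t$ at the point nearest to $x$ gives an admissible $\ell$ with $\ell(x)=\dist(x,S_t)\geq\gamma$. In both cases, for $\gamma<1$,
\[
F(x)\geq f(x)-\frac{R^2}{2}\gamma\log\frac1\gamma-O(\gamma).
\]
We conclude as in Theorem \ref{thm:main}, letting $R\downarrow\varrho$.
\end{proof}

\begin{remark}
For $n=2$, the number $\varrho$ is half the diameter of $K$, and for $n=1$ it is $0$. More generally, the logarithm disappears on every complete $\R$-tree $X$ of radius $r$, in agreement with $\Lambda_\kappa(r)\to0$ as $\kappa\to\infty$. A Lipschitz quasiconvex $f$ on $X$ has a minimizer $x^*$, as nested nonempty bounded closed convex sets intersect. The point $z=(1-\lambda)x\oplus\lambda y$ lies on $[x,x^*]$ or on $[y,x^*]$, say on the former. Then $f(z)\leq f(x)$ and $d(z,x^*)=d(x,x^*)-\lambda d(x,y)$. As $d(x,y)\leq2r$, the function $f+\gamma r\,d(\cdot,x^*)$ is strongly quasiconvex with value $\gamma$. Hence $E_X(\gamma)\leq\gamma r^2$.
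\end{remark}

\begin{remark}
Let $0<\alpha\leq1$. For the class of quasiconvex functions with $|f(x)-f(y)|\leq d^\alpha(x,y)$, the constants in Theorems \ref{thm:main} and \ref{thm:body} are divided by $\alpha$. In the upper bounds, one uses that $\dist(x,S_t)\geq\gamma^{1/\alpha}$ for $t\leq f(x)-\gamma$. In Lemma \ref{lem:zigzag}, one takes $f=\min\{h^\alpha,\varepsilon\}$ and $N\sim\log(1/\gamma)/(\alpha B)$. Without continuity, uniform approximation fails altogether. In the situation of Lemma \ref{lem:zigzag}, the function that equals $1$ on $\{h>0\}$ and $0$ elsewhere is lsc and quasiconvex, and the same summation with $N\to\infty$ shows that its distance from every strongly quasiconvex function is at least $1/2$.
\end{remark}

\section{The proximal point algorithm for quasiconvex functions}\label{sec:ppa}

We now let $X$ be an arbitrary Hadamard space. For $F:X\to\R$ and $c>0$, the proximal map is
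\[
\mathrm{Prox}_{cF}(x):=\mathrm{argmin}_{y\in X}\left\{F(y)+\frac1{2c}d^2(x,y)\right\}.
\]
Its values are nonempty if $F$ is quasiconvex, lsc and bounded below \cite[Section 3]{Pis2024}. We also need the following consequence of the main inequality of that section.

\begin{lemma}[essentially \cite{Pis2024}]\label{lem:contr}
Let $F$ be strongly quasiconvex with value $\gamma$, let $\bar x\in\mathrm{Prox}_{cF}(x)$ and suppose that $F(y)\leq F(\bar x)$. Then $(1+c\gamma/2)\,d(\bar x,y)\leq d(x,y)$.
\end{lemma}
\begin{proof}
Write $\ql{xy}{zw}:=\frac12(d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w))$. It is shown in \cite{Pis2024} that
\[
F(\bar x)\leq\max\{F(y),F(\bar x)\}+\frac\lambda2\left(\frac\lambda c-\gamma+\lambda\gamma\right)d^2(y,\bar x)+\frac\lambda c\ql{x\bar x}{\bar xy}
\]
for all $\lambda\in[0,1]$. We cancel $F(\bar x)$, divide by $\lambda$ and let $\lambda\to0$. This gives
\[
\left(1+\frac{c\gamma}2\right)d^2(\bar x,y)\leq\ql{x\bar x}{\bar xy}+d^2(\bar x,y)=\ql{xy}{\bar xy}\leq d(x,y)d(\bar x,y),
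\]
where the last step is the Cauchy--Schwarz inequality of $\CAT(0)$ spaces \cite{BN2008}.
\end{proof}

Let $f:X\to\R$ be quasiconvex and lsc with $\mathrm{argmin}f\neq\emptyset$. Fix $o\in X$ and positive sequences $(c_k)$, $(\gamma_k)$ and $(r_k)$, the last one nondecreasing. Let $X_k$ be the closed ball of radius $r_k$ around $o$. Let $F_k$ be the regularization \eqref{R} of $f|_{X_k}$ with $\kappa=0$, $r=r_k$, $R=2r_k$ and $\gamma=\gamma_k$. Starting from $x^0:=o$, we choose
\[
x^{k+1}\in\mathrm{Prox}_{c_kF_k}(x^k),\tag{RPPA}\label{RPPA}
\]
where the proximal map is taken in the Hadamard space $X_k$. By Proposition \ref{pro:reg}, the sequence is well defined.

\begin{theorem}\label{thm:ppa}
Let $X$ be a Hadamard space, let $f:X\to\R$ be quasiconvex and lsc with $\mathrm{argmin}f\neq\emptyset$, and let $x^*$ be the minimizer nearest to $o$. Let $(x^k)$ be given by \eqref{RPPA}.
\begin{enumerate}
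\item Suppose that $r_k\geq d(o,x^*)$ for large $k$, that $\gamma_kr_k^2\log(2+r_k)\to0$ and that $\sum_kc_k\gamma_k=\infty$. Then $d(x^k,x^*)\to0$. In particular, this holds for $c_k=1$, $\gamma_k=1/(k+1)$ and $r_k=\log(k+2)$.
\item Let $N\geq2$ and use the constant parameters $r_k=r\geq d(o,x^*)$, $c_k=c$ and $\gamma_k=2\log N/(cN)$. If $f$ is $L$-Lipschitz on $X_0$, then
\[
f(x^{N+1})-\min f\leq\frac{Lr}{N}+\frac{r^2}{cN}\left(4\log N\log(4N)+\frac12\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We assume that $\min f=0$, and write $U_k$, $v_k$ and $\eta_k=2\gamma_kr_k^2$ for the ingredients of $F_k$. Note that $v_k(r_k)=\log2-3/8<\log2$.

(1) Put $\rho:=d(o,x^*)$ and consider only those $k$ with $r_k\geq\rho$. We first show that
\[
\varepsilon_k:=\sup\{d(x,x^*)\mid x\in X_k,\ F_k(x)\leq F_k(x^*)\}\to0.
\]
For $t>0$, let $p_t$ be the point of $S_t=\{f\leq t\}\subseteq X$ nearest to $o$, and put $\rho_t:=d(o,p_t)\leq\rho$. By \eqref{P}, we have $d^2(p_s,p_t)\leq\rho_s^2-\rho_t^2$ for $s<t$. So $p_t$ converges as $t\downarrow0$. The limit lies in every $S_t$ and within distance $\rho$ of $o$, so it is $x^*$.

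Let $F_k(x)\leq F_k(x^*)$. As $U_k(x^*)=1$, this means that $\log U_k(x)+v_k(d(o,x))\leq v_k(\rho)$. Both summands are nonnegative, so $d(o,x)\leq\rho$ and $U_k(x)\leq2$. The latter gives
\[
\dist(x,S_t)\leq\dist(x,S_t\cap X_k)\leq4r_ke^{-t/\eta_k}=:\delta_k(t),
\]
and $\delta_k(t)\to0$ for every fixed $t>0$ by our assumptions. Applying \eqref{P} to $o$, $p_t$ and the point of $S_t$ nearest to $x$, we obtain
\[
\varepsilon_k\leq\delta_k(t)+\sqrt{(\rho+\delta_k(t))^2-\rho_t^2}+d(p_t,x^*).
\]
Letting $k\to\infty$ and then $t\downarrow0$ shows that $\varepsilon_k\to0$.

At each step, either $F_k(x^{k+1})\leq F_k(x^*)$, or Lemma \ref{lem:contr} applies with $y=x^*$. Hence
\[
d(x^{k+1},x^*)\leq\max\left\{\frac{d(x^k,x^*)}{1+c_k\gamma_k/2},\ \varepsilon_k\right\}.
\]
As $\prod_k(1+c_k\gamma_k/2)=\infty$, iterating this gives $\limsup_kd(x^k,x^*)\leq\sup_{k\geq k_0}\varepsilon_k$ for every large $k_0$, and the claim follows.

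(2) Here $F:=F_k$, $\gamma:=\gamma_k$ and $\eta:=\eta_k$ do not depend on $k$, and $F(x^k)$ is nonincreasing. If $F(x^{N+1})>F(x^*)$, then Lemma \ref{lem:contr} applies with $y=x^*$ at each of the first $N$ steps. Since $c\gamma/2=\log N/N\leq1$, this gives
\[
d^2(x^N,x^*)\leq r^2\left(1+\frac{\log N}{N}\right)^{-2N}\leq\frac{r^2}{N}.
\]
By the definition of the proximal map, we therefore have $F(x^{N+1})\leq F(x^*)+r^2/(2cN)$ in any case. Proposition \ref{pro:reg} with $s=r/N$ gives $F(x^*)\leq\eta\log2$ and $f\leq F+Lr/N+\eta\log(2N)$. It remains to insert $\eta=4r^2\log N/(cN)$.
\end{proof}

\begin{remark}
The classical regularization cannot be used in Theorem \ref{thm:ppa}, even on the real line. For $f(x)=\min\{|x|,1\}$, $o=3$ and $c_k=1$, the only proximal point of $f+\frac{\gamma_k}2|\cdot-o|^2$ at $o$ is $o$ itself, for every $\gamma_k\geq0$. On the other hand, evaluating \eqref{R} requires the distances to the sublevel sets of $f$, which is global information. Theorem \ref{thm:ppa} counts exact proximal steps and makes no claim about the cost of computing them.
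\end{remark}

\begin{thebibliography}{99}

\bibitem{AO2016} B.~Abbasi and A.~M. Oberman. A partial differential equation for the strictly quasiconvex envelope. arXiv:1612.06813, 2016.

\bibitem{AB2003} S.~B. Alexander and R.~L. Bishop. $\mathcal FK$-convex functions on metric spaces. \emph{Manuscripta Math.}, 110:115--133, 2003.

\bibitem{Avr1972} M.~Avriel. $r$-convex functions. \emph{Math. Programming}, 2:309--323, 1972.

\bibitem{Bac2013} M.~Ba\v{c}\'ak. The proximal point algorithm in metric spaces. \emph{Israel J. Math.}, 194:689--701, 2013.

\bibitem{Bac2014} M.~Ba\v{c}\'ak. \emph{Convex Analysis and Optimization in Hadamard Spaces}. De Gruyter, 2014.

\bibitem{BN2025} N.~X.~D. Bao and N.~M. Nam. First-order characterizations of strong quasiconvexity and a quasimonotonicity gap. arXiv:2511.11384, 2025.

\bibitem{BGJ2013} E.~N. Barron, R.~Goebel, and R.~R. Jensen. Quasiconvex functions and nonlinear PDEs. \emph{Trans. Amer. Math. Soc.}, 365:4229--4255, 2013.

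\bibitem{BN2008} I.~D. Berg and I.~G. Nikolaev. Quasilinearization and curvature of Aleksandrov spaces. \emph{Geom. Dedicata}, 133:195--218, 2008.

\bibitem{BH1999} M.~R. Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem{DP2026} L.~M. Despr\'es and N.~Pischke. On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces. arXiv:2606.27563, 2026.

\bibitem{GLM2024} S.-M. Grad, F.~Lara, and R.~T. Marcavillaca. Strongly quasiconvex functions: what we know (so far). arXiv:2410.23055, 2024.

\bibitem{Gue1991} O.~G\"uler. On the convergence of the proximal point algorithm for convex minimization. \emph{SIAM J. Control Optim.}, 29:403--419, 1991.

\bibitem{Kan1974} Y.~Kannai. Approximation of convex preferences. \emph{J. Math. Econom.}, 1:101--106, 1974.

\bibitem{KM2016} H.~Khatibzadeh and V.~Mohebbi. Proximal point algorithm for quasi-convex minimization problems in metric spaces. arXiv:1611.01830, 2016.

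\bibitem{Lar2022} F.~Lara. On strongly quasiconvex functions: existence results and proximal point algorithms. \emph{J. Optim. Theory Appl.}, 192:891--911, 2022.

\bibitem{LM1996} N.~Lehdili and A.~Moudafi. Combining the proximal algorithm and Tikhonov regularization. \emph{Optimization}, 37:239--252, 1996.

\bibitem{MC1974} A.~Mas-Colell. Continuous and smooth consumers: approximation theorems. \emph{J. Econom. Theory}, 8:305--336, 1974.

\bibitem{MHSL2026} J.~F. Matos Ascona, J.~C. Huaccha Neyra, L.~Santa Cruz Calder\'on, and H.~L. L\'opez-L\'azaro. First-order characterizations of strong quasiconvexity with the exact modulus. arXiv:2611.17477, 2026.

\bibitem{QO2012} E.~A. Papa Quiroz and P.~R. Oliveira. Full convergence of the proximal point method for quasiconvex functions on Hadamard manifolds. \emph{ESAIM Control Optim. Calc. Var.}, 18:483--500, 2012.

\bibitem{Pet2016} P.~Petersen. \emph{Riemannian Geometry}. Springer, third edition, 2016.

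\bibitem{Pis2024} N.~Pischke. On the proximal point algorithm for strongly quasiconvex functions in Hadamard spaces. arXiv:2411.06910, 2024.

\bibitem{Pol1966} B.~T. Polyak. Existence theorems and convergence of minimizing sequences in extremum problems with restrictions. \emph{Soviet Math. Dokl.}, 7:72--75, 1966.

\bibitem{Res1968} Yu.~G. Reshetnyak. Inextensible mappings in a space of curvature no greater than $K$. \emph{Siberian Math. J.}, 9:683--689, 1968.

\bibitem{Sip2021} A.~Sipo\c{s}. Abstract strongly convergent variants of the proximal point algorithm. arXiv:2108.13994, 2021.

\bibitem{Xu2006} H.-K. Xu. A regularization method for the proximal point algorithm. \emph{J. Global Optim.}, 36:115--125, 2006.

\end{thebibliography}

\end{document}
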